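\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\mV}{\mathrm{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sbb}{\mathbf{s}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Why Summation? The Limits of Privacy--Preserving Iterative Protocols over Digital Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterative privacy--preserving protocols let the nodes of a ring approach the sum of their real secrets. We ask what else can be approached in this way, if messages are digital and no node may learn more than its own secret and the result. For smooth functions of three or more secrets, the answer is essentially nothing. A $C^2$ function with nonvanishing partial derivatives has such a protocol if and only if it is an injective function of a sum $\sum_i g_i(s_i)$. For polynomials involving every secret, products $\prod_i g_i(s_i)$ are the only further possibility. The sample variance, for instance, has no such protocol, even with a trusted helper. We also determine the price of imperfect privacy. With a helper, error $\eta$ and leakage $\epsilon$ cost $\log(1/\eta)+O(1)$ bits per node for the sums above, and $\log(1/\eta)+\log(1/\epsilon)+O(1)$ bits for every other nondegenerate smooth function.
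\end{abstract}

\section{Introduction}

Summation has a special place in distributed privacy--preserving computation. It is a basic subroutine of private data mining \cite{clifton} and the goal of private consensus \cite{mo}. Liu et al.\ \cite{liu} proposed an iterative summation protocol, SI-PPSP, for a directed ring. The secrets are real numbers, the protocol need never halt, and every node both contributes a secret and maintains an estimate of the result. One might think that the sum was chosen only for convenience. Over finite domains, after all, every function of three or more secrets can be computed with perfect privacy against one curious node \cite{bgw}. Since an iterative protocol only has to converge, it seems that one could apply this result on finer and finer grids.

Earlier work does not decide whether this is possible. Chor, Ger\'eb-Graus and Kushilevitz \cite{cgk} showed that the theorem of \cite{bgw} fails over countable domains, and characterized the private Boolean functions there. Their protocols must halt, and in their model even the sum of integers is not private. Feigenbaum et al.\ \cite{feigenbaum} observed that an approximation can reveal more than the exact value, and that a small enough error can be masked by noise; see also \cite{madeira}. Computational obstacles to private approximation are given in \cite{halevi}. The communication lower bounds closest to ours \cite{data,damgard} rest on the idea that privacy forces the transcript at a party to determine its input. They concern exact outputs on finite domains, and do not grow without bound as the leakage decreases. Recent work studies the tradeoff between communication and leakage for sums of bit strings \cite{chou}, and the unavoidable leakage of exact nonlinear aggregation \cite{yu}.

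In this paper, we show that over digital links the choice of the sum is essentially forced. To our knowledge, the following results are new.
\begin{enumerate}[(i)]
\item Perfect privacy is possible only if every node can deduce its own marginal influence on the result from its secret and the result. If it cannot, it must send $\log(1/(\epsilon\eta))-O(1)$ bits to reach error $\eta$ with leakage $\epsilon$. This holds on any network, even with a trusted helper.
\item The smooth functions with nonvanishing partial derivatives that admit perfect privacy are classified, and so are the polynomials involving every secret. For these classes, the directed ring achieves whatever a trusted helper can.
\item The tradeoff among communication, accuracy and privacy is determined up to an additive constant when a helper is available.
\end{enumerate}
Section \ref{sec:def} sets up the problem. Section \ref{sec:prot} assembles, from known tools, the protocols that match our lower bound. The theorems are stated in Section \ref{sec:main} and illustrated in Section \ref{sec:ex}. Section \ref{sec:con} concludes, and the proofs are in the appendices.

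\noindent{\bf Notations.} We write $\Z_M$ for the integers modulo $M$, $\|\cdot\|$ for the Euclidean norm, $\log$ for the binary logarithm and $\iu$ for the imaginary unit. An open box is a product of open intervals, bounded or not. When a node $i$ is fixed, the vector of secrets is written $\sbb=(a,u)$, where $a=s_i$ and $u$ collects the other secrets. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the function and its domain, but not on the protocol, $\epsilon$ or $\eta$.

\section{Problem Definition}\label{sec:def}

\subsection{Network}

The nodes are $\mV=\{1,\dots,n\}$ with $n>2$. Node $i$ holds a secret $s_i$ in an open box $\Omega_i\subset\R^m$; the setting of \cite{liu} is $m=1$. The nodes wish to evaluate a function $f$ from $\Omega=\prod_i\Omega_i$ to $\R$.

Node $i$ has a random tape $\omega_i$ with values in a standard Borel space. The joint law of the tapes does not depend on $\sbb$. At each time $k=0,1,\dots$, each link carries a symbol from a countable alphabet. The \emph{view} of node $i$ consists of $\omega_i$ and the symbols it has sent and received so far. Its next symbols and its estimate $y_i(k)$ are Borel functions of its secret and its view. We consider two models.
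\begin{enumerate}[(i)]
\item In a \emph{ring protocol}, node $i$ sends only to node $i+1$ (indices are modulo $n$), the tapes are independent, and the alphabets are finite.
\item In an \emph{assisted protocol}, all pairs of nodes have private links and the tapes may be arbitrarily correlated. There is also a trusted helper: an extra node that has no secret and is allowed to learn anything.
\end{enumerate}
Every ring protocol is an assisted protocol.

\subsection{General Privacy--Preserving Protocols}

We use the semi--honest notion of privacy against one node.

\begin{definition}
A protocol has \emph{leakage} at most $\epsilon$ if the following holds for every $i\in\mV$ and every time. Whenever $s_i=s_i'$ and $f(\sbb)=f(\sbb')$, the laws of the view of node $i$ under $\sbb$ and $\sbb'$ are within total variation distance $\epsilon$. A protocol with leakage $0$ is \emph{perfectly private}.
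\end{definition}

\begin{definition}
A protocol is \emph{convergent} if $y_i(k)\to f(\sbb)$ in probability for all $i$ and $\sbb$. A $K$--step protocol has \emph{error} at most $\eta$ if $\E|y_i(K)-f(\sbb)|\le\eta$ for all $i$ and $\sbb$. Its \emph{cost} $B_i$ at node $i$ is the logarithm of the number of different strings that node $i$ can send in the $K$ steps.
\end{definition}

\section{Achievements with Digital Iterations}\label{sec:prot}

SI-PPSP sends real numbers, and the law of a node's first message depends on its secret. Both features can be removed by rounding suitably and working modulo $M$. Let $\rho$ be the probability density on $\R$ proportional to $(\sin(\pi x/4)/x)^4$. Suppose node $i$ holds $z_i\in\R$, put $S=\sum_i z_i$, and fix positive integers $N$ and $M$.

\begin{algorithm}[htb]{{\bf D-PPSP} One stage of digital SI-PPSP}\\
\begin{algorithmic}[1]
\STATE Node $i$ draws $q_i\in\Z$ with $\Pr(q_i=q)=\rho(q-Nz_i)$, and sets $x_i(0)=q_i \bmod M$.
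\STATE It draws $\beta_i(0)$ uniformly from $\Z_M$, and sets $\beta_i(k)=0$ for $k\ge1$.
\STATE For $k=0,\dots,n-1$, it sends $d_i(k)=x_i(k)-\beta_i(k)$ and sets $x_i(k+1)=\beta_i(k)+d_{i-1}(k)$, in $\Z_M$.
\STATE It outputs $\hat S=\bar T/N$, where $\bar T\in(-M/2,M/2]$ represents $\sum_{k=1}^n x_i(k)$.
\end{algorithmic}
\end{algorithm}

In the assisted version, node $i$ just sends $q_i\bmod M$ to the helper, who returns the sum modulo $M$.

\begin{lemma}\label{lem:sum}
In both versions, the law of the view of node $i$ depends only on $z_i$ and $S$. If $4N|S|\le M$, then $\E|\hat S-S|\le Cn/N$ for an absolute constant $C$.
\end{lemma}

For other functions we use the following result of \cite{bgw}. With $n>2$ nodes and private links, an arithmetic circuit over a finite field with more than $n$ elements can be evaluated so that the law of each node's view depends only on its input and the output. The number of field elements sent is bounded in terms of $n$ and the circuit size. In particular, any function of inputs from finite sets can be so evaluated.

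The same holds on the ring. To pass a field element from $j$ to $l$, node $l$ sends a uniform pad along the ring to $j$, and $j$ sends the padded element along the ring to $l$. Any third node lies on just one of the two arcs, and so sees only a fresh uniform element.

Now let $\Omega$ be the open unit cube, and let $\qb=\lfloor N\sbb\rfloor$ coordinatewise. Suppose that an integer--valued function $P$ and numbers $R,\Delta>0$ satisfy
\begin{equation}\label{eq:P}
|P(\qb)-Rf(\sbb)|\le\Delta\quad\text{for all }\sbb\in\Omega.
\end{equation}
In \emph{masked evaluation} with parameter $0<\epsilon\le1$, node $i$ draws $Z_i$ uniformly from $\{0,\dots,\lceil2\Delta/\epsilon\rceil-1\}$. The nodes compute $P(\qb)+\sum_iZ_i$ on the ring as above, and divide it by $R$. In the assisted version, they send $\qb$ to the helper, who draws the $Z_i$ and returns this integer.

\begin{lemma}\label{lem:mask}
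Masked evaluation has leakage at most $\epsilon$ and error at most $3n\Delta/(\epsilon R)$.
\end{lemma}

Both lemmas are proved in Appendix A.

\begin{remark}
We claim no novelty for this section. Step 3 of D-PPSP is the recursion of \cite{liu}, and Step 1 uses the band--limiting principle of Widrow's quantization theory \cite{widrow}. Masking an approximation error by noise is from \cite{feigenbaum}, and sending a pad over a return path appears in \cite{desmedt}. Our contribution is that these simple protocols cannot be substantially improved.
\end{remark}

\section{Main Results}\label{sec:main}

\subsection{Privacy Analysis}

The gradient $\nabla_af$ is the marginal influence of node $i$ on the result. The following number counts the dimensions of this influence that the node cannot deduce from its secret and the result.

\begin{definition}\label{def:rank}
The \emph{hidden rank} $r_i$ of $f\in C^2(\Omega)$ at node $i$ is the largest $r\ge1$ for which there are points $(a,u^0),\dots,(a,u^r)\in\Omega$ such that
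\begin{enumerate}[(i)]
\item $f$ has the same value at all of them, and $\nabla_uf\ne0$ at each;
\item the vectors $\nabla_af(a,u^l)-\nabla_af(a,u^0)$, $l=1,\dots,r$, are linearly independent.
\end{enumerate}
If there is no such $r$, then $r_i=0$.
\end{definition}

\begin{theorem}\label{thm:lower}
Let $f\in C^2(\Omega)$ have $r_i\ge1$ for some node $i$.
\begin{enumerate}[(i)]
\item No convergent assisted protocol for $f$ is perfectly private.
\item There are $c_0,C_0>0$ such that, for $0<\epsilon,\eta\le c_0$ and all $K$, every $K$--step assisted protocol with leakage at most $\epsilon$ and error at most $\eta$ satisfies
$$B_i\ge r_i\log\frac{1}{\epsilon\eta}-C_0.$$
\end{enumerate}
\end{theorem}

The proof is in Appendix B. The idea is that a view of node $i$ is compatible with a whole set of values of its secret $a$, and carries the same information about $u$ for each of them. Accuracy requires this information to locate the level set of $f(a,\cdot)$ containing $u$ to within $\eta$. Privacy requires it to be almost constant along that level set. If the level sets change with $a$, both requirements can be met only on a set of secrets of diameter about $\epsilon\eta$. The node must therefore describe its secret far more precisely than the result will ever be known.

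\subsection{Utility Analysis}

We next identify what can be evaluated with perfect privacy. Call $f$ a \emph{generalized sum} if $f=\phi\circ G$, where $G(\sbb)=\sum_jg_j(s_j)$ with continuous $g_j$, and $\phi$ is continuous on an open interval containing $G(\Omega)$ and injective on $G(\Omega)$. A \emph{generalized product} is defined in the same way with $G(\sbb)=\prod_jg_j(s_j)$.

\begin{theorem}\label{thm:class}
Let $m=1$, and suppose that either
\begin{enumerate}[(A)]
\item $f\in C^2(\Omega)$ and no partial derivative $\partial_jf$ vanishes anywhere in $\Omega$; or
\item $f$ is a polynomial that depends on every secret.
\end{enumerate}
Then the following statements are equivalent.
\begin{enumerate}[(i)]
\item $f$ has a perfectly private convergent ring protocol.
\item $f$ has a perfectly private convergent assisted protocol.
\item $r_i=0$ for all $i\in\mV$.
\item In case (A), $f$ is a generalized sum. In case (B), $f$ is a generalized sum or product in which $\phi,g_1,\dots,g_n$ are polynomials.
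\end{enumerate}
\end{theorem}

The proof is in Appendix C. It shows that summation is universal for these classes. Any function in them that can be evaluated with perfect privacy can be evaluated by transforming the secrets locally and iterating D-PPSP, after one private computation of a sign in the case of products.

\subsection{Communication, Accuracy and Privacy Tradeoff}

Let $B(\epsilon,\eta)$ be the least value of $\max_{i\in\mV}B_i$ over finite--step assisted protocols with leakage at most $\epsilon$ and error at most $\eta$. Define $B^{\rm ring}(\epsilon,\eta)$ likewise for ring protocols.

\begin{theorem}\label{thm:trade}
Let $\Omega$ be the open unit cube. The following statements hold for all sufficiently small $\epsilon,\eta>0$.
\begin{enumerate}[(i)]
\item Let $m=1$ and $f\in C^2(\Omega)$, with every $|\partial_jf|$ bounded above and away from zero. If $f$ is a generalized sum, then
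$$B(\epsilon,\eta)=\log\frac1\eta+O(1)$$
and $B^{\rm ring}(\epsilon,\eta)=\Theta(\log(1/\eta))$. Otherwise,
$$B(\epsilon,\eta)=\log\frac1\eta+\log\frac1\epsilon+O(1).$$
\item If $f\in C^2(\Omega)$ is Lipschitz and some $r_i=m$, then
$$B(\epsilon,\eta)=m\log\frac1{\epsilon\eta}+O(1).$$
\item If $f$ is a polynomial and some $r_i\ge1$, then $B^{\rm ring}(\epsilon,\eta)=\Theta(\log(1/(\epsilon\eta)))$.
\item Every $f$ that is continuous on the closed cube has a convergent ring protocol with leakage at most $\epsilon$.
\end{enumerate}
\end{theorem}

The proof is in Appendix D. By (iv), the impossibility in Theorem \ref{thm:class} disappears once any leakage is tolerated. By (i), the same dividing line then reappears in the cost, with no intermediate behavior. For generalized sums, privacy costs a bounded number of bits. For all other functions in (i), each bit of statistical security costs one more bit of communication.

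\section{Examples}\label{sec:ex}

\noindent{\bf Example 1.} Let $f=s_1s_2+s_3$ on $(0,1)^3$. The influence $\partial_1f=s_2$ is not determined by $s_1$ and $f$, so $r_1=1$. Thus one multiplication followed by one addition is already beyond perfect privacy, although each operation alone is within it.

\medskip
\noindent{\bf Example 2.} Let $f=\frac1n\sum_j\|s_j-\bar s\|^2$ be the sample variance on the unit cube, where $\bar s$ is the mean. Take $a$ at the center of $\Omega_i$ and the other secrets nearby, with $\bar s\neq a$. Applying an orthogonal map about $a$ to all the other secrets preserves $f$ and keeps $\nabla_uf\ne0$. It moves $\nabla_af=\frac2n(a-\bar s)$ over a whole sphere. Hence $r_i=m$, and every node must send $m\log(1/(\epsilon\eta))-O(1)$ bits. Yet the sums $\sum_js_j$ and $\sum_j\|s_j\|^2$, which determine $f$, can be evaluated with nothing else revealed. The expense lies entirely in hiding the mean.

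\medskip
\noindent{\bf Example 3.} On $\R^n$, the function $(\sum_js_j)^3$ is a generalized sum. The function $(\sum_js_j)^2$ has $r_i=1$, because $\partial_if$ takes the values $2$ and $-2$ on $\{f=1\}$ for any fixed $s_i$. So the nodes cannot learn the magnitude of their sum while perfectly hiding its sign.

\medskip
\noindent{\bf Example 4.} Some regularity is needed in Theorem \ref{thm:class}. The function $\max_js_j$ is not a generalized sum. However, for each rational $t$ in turn, the nodes can privately compute the OR of the bits $[s_j>t]$. These outputs depend only on the maximum and locate it in the limit.

\section{Conclusions}\label{sec:con}

We asked which functions of real secrets can be approached with perfect privacy over digital links. Among nondegenerate smooth functions and polynomials involving every secret, only sums and products remain, up to changes of variable. For the others, the cost grows with $\log(1/\epsilon)$. Our matching of the leading constant uses a helper. On the ring, we match the lower bound up to a constant factor, and only for the sums and polynomials in Theorem \ref{thm:trade}. The exact cost for vector secrets with hidden rank strictly between $0$ and $m$ is left open, as is the classification of nonsmooth functions.

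\section*{Appendix A. Proofs of Lemmas \ref{lem:sum} and \ref{lem:mask}}

\emph{Lemma \ref{lem:sum}.} The transform $\hat\rho(t)=\int\rho(x)e^{\iu tx}dx$ is a multiple of the fourfold convolution of the indicator of $[-\pi/4,\pi/4]$. It therefore vanishes for $|t|\ge\pi$. Since $\rho(x)=O((1+|x|)^{-4})$, Poisson summation gives
$$\sum_{q\in\Z}\rho(q-z)e^{\iu tq}=\hat\rho(t)e^{\iu tz},\qquad |t|\le\pi,\ z\in\R.$$
Taking $t=0$ shows that Step 1 defines a probability law. Moreover, $\sum_{j\ne i}q_j$ has characteristic function $\hat\rho(t)^{n-1}e^{\iu tN(S-z_i)}$ on $[-\pi,\pi]$. Its law thus depends only on $S-z_i$. This proves privacy in the assisted version.

On the ring, $x_j(1)=q_j-d_j(0)+d_{j-1}(0)$ and $x_i(k+1)=x_{i-k}(1)$. So node $i$ receives $d_{i-1}(0)$ and $(x_j(1))_{j\ne i}$. Condition on all the $q_j$ and on the tape of node $i$. Then $(d_j(0))_{j\ne i}$ is uniform on $\Z_M^{n-1}$. So is $(x_j(1))_{j\ne i}$, which is its image under a triangular bijection. Finally,
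$$d_{i-1}(0)=d_i(0)+\sum_{j\ne i}q_j-\sum_{j\ne i}x_j(1).$$
Hence the conditional law of the view depends on $(q_j)_{j\ne i}$ only through their sum, and privacy follows.

In both versions, $\bar T$ is congruent to $T=\sum_jq_j$. Suppose $4N|S|\le M$. If $|T-NS|<M/4$, then $\bar T=T$. Otherwise $|\bar T-NS|\le3M/4\le3|T-NS|$. By the decay of $\rho$, each $\E|q_j-Nz_j|$ is bounded by an absolute constant, which gives the error bound.

\emph{Lemma \ref{lem:mask}.} Let $s_i=s_i'$ and $f(\sbb)=f(\sbb')$. By (\ref{eq:P}), $|P(\qb)-P(\qb')|\le2\Delta$. Fix $j\ne i$ and condition on all the masks except $Z_j$. The two outputs are then uniform on integer intervals of $\lceil2\Delta/\epsilon\rceil$ points, shifted by at most $2\Delta$. Their distance is at most $\epsilon$. Given its input and the output, the view of node $i$ has the same law in both cases, so the leakage is at most $\epsilon$. The error is at most $(\Delta+2n\Delta/\epsilon)/R\le3n\Delta/(\epsilon R)$.

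\section*{Appendix B. Proof of Theorem \ref{thm:lower}}

\emph{Step 1: Local coordinates.} Put $r=r_i$, and take points $(a^*,u^0),\dots,(a^*,u^r)$ as in Definition \ref{def:rank}. Restrict the secret of node $i$ to the affine subspace through $a^*$ spanned by the $r$ gradient differences. Identify this subspace isometrically with $\R^r$, with $a^*$ at the origin. Choose vectors $e^l$ with $\langle\nabla_uf(a^*,u^l),e^l\rangle=1$, and set
$$F_l(a,x)=f(a,u^l+xe^l),\qquad l=0,\dots,r.$$
By the implicit function theorem, there are $C^2$ functions $h_1,\dots,h_r$ near $(0,0)$ with $h_l(0,0)=0$ and
\begin{equation}\label{eq:h}
F_l(a,h_l(a,x))=F_0(a,x).
\end{equation}
At the origin, $\partial_xh_l=1$, and the vectors $\nabla_ah_l=\nabla_aF_0-\nabla_aF_l$ form a basis of $\R^r$. By continuity and compactness of the unit sphere, there are $b,\gamma>0$ and $L\ge1$ such that, on the set $\{\|a\|\le b,\ |x|\le b\}$,
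\begin{enumerate}[(a)]
\item $\partial_xF_0$ and all the $\partial_xh_l$ lie in $[1/2,2]$;
\item $\|\nabla_ah_l\|\le L$ and $\|\nabla_a\partial_xh_l\|\le L$;
\item for each unit vector $v$ there is an $l$ such that $\langle\nabla_ah_l,v\rangle$ is at least $\gamma$ throughout, or at most $-\gamma$ throughout.
\end{enumerate}
Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-b/8,b/8]$ and vanishes outside $[-b/4,b/4]$. Put
$$C_1=L+16,\qquad C_2=L(1+2\max|\chi'|).$$
Fix $\alpha>0$ and $\eta_0>0$ with
\begin{equation}\label{eq:small}
L\alpha\le\frac b{16},\qquad\max\{2\alpha,\eta_0\}\le\frac{\gamma}{1024\,C_1C_2},
\end{equation}
and let $0<\eta\le\eta_0$. Let $A=\{\|a\|\le\alpha\}$, with uniform probability measure $\nu$. Let $J=[-b,b]$ and $J_0=[-b/32,b/32]$. For $a\in A$ we have $|h_l(a,0)|\le b/16$, so (a) gives
\begin{equation}\label{eq:range}
h_l(a,J_0)\subset\Big[-\frac b8,\frac b8\Big],\quad h_l(a,J)\supset\Big[-\frac b4,\frac b4\Big].
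\end{equation}

Consider a $K$--step protocol with leakage at most $\epsilon\ge0$. The only accuracy property we use is
\begin{equation}\label{eq:acc}
\Pr\big(|y_i(K)-F_0(a,x)|\le2\eta\big)\ge1/2,
\end{equation}
where the secrets are $(a,u^0+xe^0)$, with $(a,x)$ uniform on $A\times J_0$. In part (ii), (\ref{eq:acc}) follows from Markov's inequality. For a convergent protocol, it holds for some finite $K$ by dominated convergence.

\emph{Step 2: The law of the view.} We use the usual rectangle property of protocols. Write a view of node $i$ as $w=(\omega_i,\tau^{\rm out},\tau^{\rm in})$, where $\tau^{\rm out}$ ranges over the strings that the node can send. Let $\mu$ be the product of the law of $\omega_i$ and counting measure on the pairs of strings. It is $\sigma$--finite.

Let $A_w$ be the set of $a\in A$ for which node $i$, with secret $a$ and tape $\omega_i$, sends $\tau^{\rm out}$ when fed $\tau^{\rm in}$. Let $Q_w(u)$ be the conditional probability, given $\omega_i$, that the rest of the network, holding $u$, sends $\tau^{\rm in}$ when fed $\tau^{\rm out}$. The rest includes the helper. Using a regular conditional law of the other tapes makes $Q_w(u)$ jointly Borel in $(w,u)$.

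By induction on time, an execution produces the two strings exactly when both sides behave in this way. Hence, under the secrets $(a,u)$, the view has density
$$\mathbf 1[a\in A_w]\,Q_w(u)$$
with respect to $\mu$. Also, $\sum_{\tau^{\rm in}}Q_w(u)=1$ for each $\omega_i$ and $\tau^{\rm out}$. So $\int Q_w(u)\,d\mu=2^{B_i}$, which may be infinite.

Define $p^l_w(x)=Q_w(u^l+xe^l)$ and
\begin{align*}
P_w&=\int_Jp_w^0(x)\,dx,\qquad\Lambda_w=\max_I\int_Ip_w^0(x)\,dx,\\
D_w(a)&=\sum_{l=1}^r\int_J\big|p_w^0(x)-p_w^l(h_l(a,x))\big|\,dx,
\end{align*}
where $I$ ranges over the closed subintervals of $J_0$ of length at most $8\eta$. Tonelli's theorem gives
\begin{equation}\label{eq:mass}
\int P_w\,d\mu=2b\,2^{B_i},\qquad\int\nu(A_w)P_w\,d\mu=2b.
\end{equation}
By (\ref{eq:h}), the two vectors of secrets compared in $D_w(a)$ have the same $s_i$ and the same value of $f$. The corresponding densities are within $2\epsilon$ in $L^1(\mu)$, so
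\begin{equation}\label{eq:leak}
\int\!\!\int_{A_w}D_w(a)\,d\nu(a)\,d\mu\le4rb\epsilon.
\end{equation}

The estimate $y_i(K)$ is a function of $(a,w)$. For fixed $(a,w)$, property (a) shows that the $x\in J_0$ with $|y_i(K)-F_0(a,x)|\le2\eta$ form an interval of length at most $8\eta$. Thus (\ref{eq:acc}) implies $\int\nu(A_w)\Lambda_w\,d\mu\ge b/32$.

Call $w$ \emph{peaked} if $\Lambda_w>P_w/128$. By (\ref{eq:mass}), the other views contribute at most $b/64$ to the last integral. Hence
\begin{equation}\label{eq:peak}
\int_{\rm peaked}\nu(A_w)\Lambda_w\,d\mu\ge\frac b{64}.
\end{equation}

\emph{Step 3: A peaked view cannot be private for two distant secrets.} Put $c=\gamma/(16C_1)$. We claim that for every peaked $w$ and all $a,a'\in A$,
\begin{equation}\label{eq:key}
D_w(a)+D_w(a')\ge c\,\Lambda_w\min\Big\{1,\frac{\|a-a'\|}{\eta}\Big\}.
\end{equation}
Let $\delta=\|a'-a\|>0$ and $v=(a'-a)/\delta$, and take $l$ from (c). After exchanging $a$ and $a'$ if necessary, the function $h(t,x)=h_l(a+tv,x)$ satisfies $\partial_th\ge\gamma$ on $[0,\delta]\times J$.

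Let $I$ attain $\Lambda_w$, pick $x_0\in I$, and put $z_0=h(0,x_0)$. By (a) and (b),
$$|h(t,x)-z_0|\le C_1\eta\quad\text{for }x\in I,\ 0\le t\le\min\{\delta,\eta\}.$$
Choose a smooth nondecreasing $\psi:\R\to[-1,1]$ with $\psi'\ge1/(2C_1\eta)$ on $[z_0-C_1\eta,z_0+C_1\eta]$. Define
$$\Phi(t)=\int_J(\chi\psi)(h(t,x))\,\partial_xh(t,x)\,p_w^0(x)\,dx.$$

We first bound the variation of $\Phi$ from above. Suppose $p^0_w(x)$ is replaced by $p_w^l(h(t,x))$. By (\ref{eq:range}) and the substitution $z=h(t,x)$, the integral becomes $\int\chi\psi\,p_w^l\,dz$, which does not depend on $t$. Since $|\chi\psi\,\partial_xh|\le2$, it follows that
\begin{equation}\label{eq:up}
|\Phi(\delta)-\Phi(0)|\le2D_w(a)+2D_w(a').
\end{equation}

For a lower bound, we differentiate under the integral sign. This needs no regularity of the bounded function $p_w^0$. We get
\begin{align*}
\Phi'(t)={}&\int_J\chi\psi'\,\partial_th\,\partial_xh\;p_w^0\,dx\\
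&+\int_J\big(\chi'\psi\,\partial_th\,\partial_xh+\chi\psi\,\partial_t\partial_xh\big)\,p_w^0\,dx,
\end{align*}
where $\chi$, $\psi$ and their derivatives are evaluated at $h(t,x)$. The first integrand is nonnegative everywhere. For $x\in I$ and $t\le\min\{\delta,\eta\}$, we have $\chi=1$ by (\ref{eq:range}), so this integrand is at least $\gamma p^0_w(x)/(4C_1\eta)$. The second integral is at most $C_2P_w\le128C_2\Lambda_w$ in absolute value. Therefore
$$\Phi(\delta)-\Phi(0)\ge\Lambda_w\Big(\frac{\gamma}{4C_1}\min\Big\{1,\frac\delta\eta\Big\}-128C_2\delta\Big).$$
Since $\delta\le\max\{2\alpha,\eta\}\min\{1,\delta/\eta\}$, condition (\ref{eq:small}) makes the subtracted term at most half of the first. Together with (\ref{eq:up}), this proves (\ref{eq:key}).

\emph{Step 4: Proof of (i).} Suppose $\epsilon=0$. By (\ref{eq:leak}), for $\mu$--almost every $w$, the function $D_w$ vanishes $\nu$--almost everywhere on $A_w$. If $w$ is peaked, then $\Lambda_w>0$, and by (\ref{eq:key}) $D_w$ has at most one zero. So $\nu(A_w)=0$ for almost every peaked $w$, which contradicts (\ref{eq:peak}). This argument does not need $B_i$ to be finite.

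\emph{Step 5: Proof of (ii).} Let $c_0=\min\{\eta_0,c/(1024r)\}$ and $\theta=1024r\epsilon/c$, so that $0<\theta\le1$. For peaked $w$, put
$$E_w=\{a\in A_w:D_w(a)<c\theta\Lambda_w/2\}.$$
By (\ref{eq:key}), any two points of $E_w$ are less than $\theta\eta$ apart. Hence $\nu(E_w)\le(\theta\eta/\alpha)^r$. Splitting $A_w$ into $E_w$ and its complement, and using $\Lambda_w\le P_w$, gives
$$\nu(A_w)\Lambda_w\le\Big(\frac{\theta\eta}\alpha\Big)^rP_w+\frac2{c\theta}\int_{A_w}D_w\,d\nu.$$
Integrate over the peaked views and apply (\ref{eq:mass})--(\ref{eq:peak}):
$$\frac b{64}\le\Big(\frac{\theta\eta}\alpha\Big)^r2b\,2^{B_i}+\frac{8rb\epsilon}{c\theta}.$$
The last term equals $b/128$. Consequently
$$2^{B_i}\ge\frac1{256}\Big(\frac{c\,\alpha}{1024\,r\,\epsilon\eta}\Big)^r,$$
which is the desired bound.

\section*{Appendix C. Proof of Theorem \ref{thm:class}}

Clearly (i) implies (ii), and (ii) implies (iii) by Theorem \ref{thm:lower}.

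\emph{(iii) implies (iv) in case (A).} Let $i,j,k$ be distinct. Along an integral curve of the vector field $(\partial_kf)\partial_j-(\partial_jf)\partial_k$, both $s_i$ and $f$ are constant. Since $r_i=0$, so is $\partial_if$. Thus
$$\partial_kf\,\partial_j\partial_if=\partial_jf\,\partial_k\partial_if.$$
What follows is the classical separability argument; compare \cite{leontief,raz}. The identity says that $R_{jk}=\partial_jf/\partial_kf$ has zero derivative in $s_i$. As $\Omega$ is a box, $R_{jk}$ depends only on $(s_j,s_k)$.

Fix $\sbb^0\in\Omega$, and let $g_j$ be a primitive of
\begin{equation}\label{eq:g}
g_j'(x)=R_{jl}(x,s_l^0)\,\partial_lf(\sbb^0),\qquad l\ne j.
\end{equation}
The right side does not depend on $l$, because $R_{jl}=R_{jk}R_{kl}$. Given $j\ne k$, choose a third index $l$, and evaluate $R_{jk}=R_{jl}/R_{kl}$ at $s_l=s_l^0$. This yields
\begin{equation}\label{eq:sep}
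\frac{\partial_1f(\sbb)}{g_1'(s_1)}=\dots=\frac{\partial_nf(\sbb)}{g_n'(s_n)}.
\end{equation}
No $g_j'$ vanishes, so the $z_j=g_j(s_j)$ are $C^1$ coordinates ranging over an open box. In these coordinates, all partial derivatives of $f$ are equal. Hence $f$ is constant on each convex slice $\{\sum_jz_j=t\}$ of the box. So $f=\phi(\sum_jz_j)$, where $\phi$ is $C^1$ on an open interval and $\phi'$ is the common value in (\ref{eq:sep}). This value is never zero, so $\phi$ is injective.

\emph{(iii) implies (iv) in case (B).} Apply the preceding argument on a small box where no $\partial_jf$ vanishes. By (\ref{eq:g}), the $g_j'$ are rational, and (\ref{eq:sep}) is an identity of rational functions. We now use a result of Raz and Shem-Tov \cite[Lemma 2.3]{raz}. It states that a real polynomial satisfying (\ref{eq:sep}), with univariate rational functions as denominators, has the form $f=\phi\circ G$. Here $\phi$ is a real polynomial, and $G$ is the sum or the product of real univariate polynomials, one in each variable.

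We denote these polynomials again by $g_j$. They are nonconstant, as is $\phi$. Choose a representation with $\deg\phi$ minimal, and suppose that $\phi$ is not injective on the interval $G(\Omega)$.

Then $\phi$ has a strict local extremum at an interior point $t_0$ of $G(\Omega)$. On a short interval $(t_0,t_1)$, there is therefore a smooth function $\sigma<t_0$, tending to $t_0$ as $t\downarrow t_0$, such that
\begin{equation}\label{eq:sigma}
\phi(\sigma(t))=\phi(t),\qquad\sigma'(t)=\frac{\phi'(t)}{\phi'(\sigma(t))}<0.
\end{equation}

Let $U$ be the open set of $a\in\Omega_1$ for which $G(a,\cdot)$ takes values on both sides of $t_0$. We claim that, after relabeling the nodes, $U$ is nonempty.

First suppose that $G$ is a product and $t_0=0$. Then some $g_j$ changes sign, and we relabel so that $j\ne1$. Every $a$ with $g_1(a)\ne0$ then lies in $U$. In the remaining cases, suppose $U$ is empty. The relatively closed sets $\{a:G(a,\cdot)\ge t_0\}$ and $\{a:G(a,\cdot)\le t_0\}$ cover the interval $\Omega_1$, and neither is all of it. So they meet, and $G(a,\cdot)\equiv t_0$ for some $a$. This is impossible for a sum, and for a product with $t_0\ne0$. The claim follows.

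Choose $a\in U$ with $g_1(a)g_1'(a)\ne0$. The polynomial $G(a,\cdot)$ takes all values near $t_0$, and has finitely many critical values. After shortening $(t_0,t_1)$, we may assume that it avoids $0$, and that for each $t$ in it there are $u,u'$ with
$$G(a,u)=t,\qquad G(a,u')=\sigma(t),$$
and $\nabla_uf\ne0$ at both points. Since $r_1=0$, we have $\partial_1f(a,u)=\partial_1f(a,u')$.

If $G$ is a sum, then $\partial_1f=\phi'(G)g_1'(a)$. So $\phi'(t)=\phi'(\sigma(t))$, contradicting (\ref{eq:sigma}).

If $G$ is a product, then $\partial_1f=G\phi'(G)g_1'(a)/g_1(a)$. So $t\phi'(t)=\sigma(t)\phi'(\sigma(t))$, and (\ref{eq:sigma}) gives $t\sigma'(t)=\sigma(t)$. Hence $\sigma(t)=-\lambda t$ for some $\lambda>0$. The polynomial identity $\phi(-\lambda t)=\phi(t)$ follows, and its leading coefficients force $\lambda=1$. Thus $\phi(t)=\tilde\phi(t^2)$ for a polynomial $\tilde\phi$, and $f=\tilde\phi(\prod_jg_j^2)$. This contradicts the minimality of $\deg\phi$.

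\emph{(iv) implies (i).} For a generalized sum, run independent stages $t=1,2,\dots$ of D-PPSP, with $z_j=g_j(s_j)$, $N=2^t$ and $M=4^t$. For each $\sbb$, the condition $4N|S|\le M$ holds for all large $t$. By Lemma \ref{lem:sum}, the outputs $\hat S$ converge in probability to $G(\sbb)$. Each node uses the estimate $\phi(\hat S)$, or $0$ if this is undefined, and so the protocol is convergent. The law of the view of node $i$ depends only on $s_i$ and $G(\sbb)$. Since $\phi$ is injective on $G(\Omega)$, the value $f(\sbb)$ determines $G(\sbb)$, and the leakage is zero.

For a generalized product, the nodes first compute $\sgn G=\prod_j\sgn g_j(s_j)$ privately on the ring. This is a function of inputs from a finite set. If it is $0$, they output $\phi(0)$ and send only a fixed symbol thereafter. Otherwise they sum $z_j=\log|g_j(s_j)|$ as above, which gives estimates converging to $G(\sbb)$. Both $\sgn G$ and $\log|G|$ are determined by $f(\sbb)$, so the leakage is again zero.

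\section*{Appendix D. Proof of Theorem \ref{thm:trade}}

\noindent(ii) The lower bound is Theorem \ref{thm:lower}. For the upper bound, extend $f$ continuously to the closed cube. Take $R=N$ and $P(\qb)=\lfloor Nf(\qb/N)\rfloor$. As $f$ is Lipschitz, (\ref{eq:P}) holds with $\Delta=O(1)$. By Lemma \ref{lem:mask}, some $N=O(1/(\epsilon\eta))$ gives error at most $\eta$. In the assisted version, each node has cost $m\log N$.

\smallskip
\noindent(i) If $f$ is not a generalized sum, then some $r_i=1$ by Theorem \ref{thm:class}, and (ii) applies.

If $f$ is a generalized sum, then all $r_i=0$, and we use the representation constructed in Appendix C. By (\ref{eq:g}), (\ref{eq:sep}) and the bounds on $|\partial_jf|$, the function $G$ is bounded and $\phi$ is Lipschitz. Extend $\phi$ to a Lipschitz function on $\R$. Run one stage of D-PPSP with $M=\lceil4N\sup|G|\rceil$, and output $\phi(\hat S)$. By Lemma \ref{lem:sum}, the leakage is zero, and some $N=O(1/\eta)$ gives error at most $\eta$. The cost is at most $\log M$ with the helper and $n\log M$ on the ring.

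For the lower bound, fix $u$, let $a=s_i$ be uniform on $(0,1)$, and let $\kappa=\inf|\partial_if|>0$. Condition on all the tapes. The estimate of a node $j\ne i$ is then a function of the string sent by node $i$, so it takes at most $2^{B_i}$ values. Each value is within $2\eta$ of $f(a,u)$ on a set of $a$ of measure at most $4\eta/\kappa$. By Markov's inequality, $2^{B_i}\cdot4\eta/\kappa\ge1/2$.

\smallskip
\noindent(iii) The lower bound is again Theorem \ref{thm:lower}. Write $f=\sum_\xi c_\xi\sbb^\xi$ in multi--index notation, with degree $D$. Take
$$P(\qb)=\sum_\xi\lfloor Nc_\xi\rfloor N^{D-|\xi|}\qb^\xi,\qquad R=N^{D+1}.$$
Then (\ref{eq:P}) holds with $\Delta=O(N^D)$, so some $N=O(1/(\epsilon\eta))$ suffices. The integer $P(\qb)+\sum_iZ_i$ can be computed without wraparound in a prime field of size polynomial in $1/(\epsilon\eta)$. The circuit size does not depend on $\epsilon$ or $\eta$. Each node therefore sends $O(1)$ field elements on the ring.

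\smallskip
\noindent(iv) For any $R$, uniform continuity gives an $N$ for which $P(\qb)=\lfloor Rf(\qb/N)\rfloor$ satisfies (\ref{eq:P}) with $\Delta=2$. By Lemma \ref{lem:mask}, we can run independent stages $t=1,2,\dots$ with leakage at most $2^{-t}\epsilon$ and error at most $2^{-t}$. The resulting protocol is convergent. Total variation distance is subadditive over products, so its leakage is at most $\epsilon$.

\end{document}
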